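# Trading in latent alpha models when the trader's own ticks mask the signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trader who learns a latent alpha from prices also moves those prices. This paper asks what happens in the model of Casgrain and Jaimungal when she cannot tell which price ticks she caused. We treat bounded trading rates and a jump-diffusion price whose unaffected coefficients depend only on a finite-state latent chain, under a generic non-degeneracy condition. The information she destroys acts as a concave trading cost, which combines with temporary impact $a$ into an endogenous bid–ask spread. For every fixed positive permanent impact, the optimal loss relative to frictionless trading is asymptotic to $c_1a^{1/3}$ as $a\to0$, compared with order $a^{1/2}$ without masking. The constant $c_1>0$ is explicit and does not depend on the permanent impact. In this limit, efficient strategies must trade in fast bursts, and their loss splits equally between tracking error, temporary impact and lost information. The strategy that is optimal without masking asymptotically wastes half of the ticks, and its loss does not vanish. We also determine the order of the optimal loss uniformly in the permanent impact.

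## 1. Introduction

Box (1966) observed that to learn how a system responds to interference, one has to interfere with it. A trader who estimates alpha from prices has the opposite difficulty. She wants to know what the market does when she leaves it alone, but she can only profit from this knowledge by interfering. When the price ticks up while she is buying, the tick may be news, or it may be her own footprint.

Casgrain and Jaimungal (2019), hereafter CJ, solve the optimal trading problem when a latent Markov chain drives the drift and the tick intensities of an asset. They remark that permanent impact can be written as a pure jump process without changing their results. This holds because their trader observes the *unaffected* price, and so knows which jumps are hers. A price feed carries no such labels. How should she trade when the labels are missing, and what does their absence cost?

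This paper answers both questions for small temporary impact $a$. We assume that the market's coefficients depend only on the latent state, that trading rates are bounded, and that both the diffusive part of the price and its ticks are informative (Assumption 2.1). Let $\eta$ be the expected number of ticks caused per share traded. We prove that the optimal loss relative to frictionless trading has order
$$
\max\big\{a^{1/2},\ \min\{\eta^{2/3},\,a^{1/3}\}\big\},
$$
uniformly in $\eta\ge0$, and we find its leading constant whenever $\eta\gg a^{3/4}$. An explicit near-optimal strategy has a no-trade band, although the model has no proportional or fixed costs. For fixed $\eta>0$, the CJ strategy has a loss bounded away from zero, even when it is fed the correct posterior.

That a control can alter the quality of observations is the dual effect of Bar-Shalom and Tse (1974). The closest work in trading is Colaneri et al. (2020), who study liquidation when jump intensities depend on both a hidden chain and the selling rate. They derive the controlled filter and characterize the value function as a viscosity solution. In their two-state example the rate multiplies the intensity, so it does not dilute the evidence carried by a tick. Campi and Zabaljauregui (2020) study market making with controlled, regime-dependent intensities, and Chevalier et al. (2024) study execution with hidden regimes and self-exciting order flow. Maynard-Zhang et al. (2026) quantify the failure of certainty equivalence in a scalar linear-Gaussian system where acting creates information.

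A second literature studies small costs when the trader's information is exogenous. Quadratic costs $a$ lead to losses of order $a^{1/2}$ (Moreau et al., 2017; Nutz and Voss, 2026). Proportional costs $s$ lead to a band of width $s^{1/3}$ and losses of order $s^{2/3}$ (Whalley and Wilmott, 1997; Soner and Touzi, 2013). Liu et al. (2017) combine the two frictions, and Cai et al. (2017) give general lower bounds through occupation measures. We borrow the corrector function and the occupation measure method from this literature.

Our problem departs from these studies in two ways: (i) the proportional cost is not an input, but is derived from the value of the information that trading destroys; and (ii) the law of the target position depends on the strategy used to track it.

Section 2 sets out the model and Section 3 gives the filter. Section 4 converts the loss of information into an exact running cost. Section 5 solves the resulting problem for small $a$ and compares the solution with the CJ strategy. Section 6 concludes, and the appendices contain the proofs.

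## 2. The Model

Fix a horizon $T>0$. The latent process $\Theta$ is a Markov chain on $\{1,\dots,J\}$ with generator $\mathbf C$ and initial law $\pi_0$. In state $j$, the diffusive part of the price has drift $A_j$, and other participants cause up and down ticks at rates $\lambda_j^\pm>0$. The tick size is $b>0$ and the volatility is $\sigma>0$. The trader trades at rate $\nu_t$ and holds inventory $Q_t=Q_0+\int_0^t\nu_u\,du$. We write $v_\pm=\max\{\pm v,0\}$.

### 2.1. Asset Midprice Dynamics

Because the observations depend on the strategy, we construct the model by a change of measure. Under a reference measure $\mathbb Q$, let $\Theta$, a Brownian motion $Y$, and unit-rate Poisson processes $N^\pm$ be independent. The midprice is
$$
S_t=S_0+\sigma Y_t+b\,(N_t^+-N_t^-).
$$
Let $\mathcal F$ be the augmented filtration of $S$, which is also that of $(Y,N^+,N^-)$. The admissible set $\mathcal A$ consists of the bounded $\mathcal F$-predictable processes, where the bound may depend on the strategy.

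Given $\eta\ge0$ and $\nu\in\mathcal A$, let $d\mathbb P^\nu=Z_T^\nu\,d\mathbb Q$, where $Z^\nu_0=1$ and
$$
\frac{dZ^\nu_t}{Z^\nu_{t-}}=\frac{A_{\Theta_{t-}}}{\sigma}\,dY_t+\sum_\pm\big(\lambda^\pm_{\Theta_{t-}}+\eta(\nu_t)_\pm-1\big)(dN^\pm_t-dt).
$$
Under $\mathbb P^\nu$, the chain keeps its law, $\sigma Y$ has drift $A_{\Theta}$, and $N^\pm$ has intensity $\lambda^\pm_{\Theta}+\eta\nu_\pm$. We write $\mathbb E^0$ for expectation when $\nu=0$.

The drift of $S$ is $m_\Theta+\beta\nu$, where
$$
m_j=A_j+b(\lambda_j^+-\lambda_j^-),\qquad \beta=b\eta .
$$
Permanent impact is therefore linear in the mean, as in CJ, but it arrives in ticks that look like all the others. For a sense of scale, the pure-jump simulation in CJ has $\beta/b=0.1$ and a base rate of 481 ticks per hour on each side. Trading 4,810 shares per hour would match that base rate.

The following assumption holds throughout.

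**Assumption 2.1.** The numbers $A_1,\dots,A_J$ are distinct, and so are $m_1,\dots,m_J$. At least one of the vectors $\lambda^+,\lambda^-$ is non-constant. All entries of $\pi_0$ are positive.

### 2.2. Cash Process and Objective Criterion

Cash evolves as $dX_t=-\nu_t(S_t+a\nu_t)\,dt$, with $a>0$. For $\phi>0$, the trader maximizes the CJ criterion
$$
\mathbb E^\nu\Big[X_T+Q_T(S_T-\alpha Q_T)-\phi\int_0^TQ_t^2\,dt\Big].
$$
Since $d(X+QS)=Q\,dS-a\nu^2dt$, this equals $X_0+Q_0S_0-\frac\beta2Q_0^2+H^\nu$, where
$$
H^\nu=\mathbb E^\nu\Big[\int_0^T\big(Q_t\,m_{\Theta_t}-\phi Q_t^2-a\nu_t^2\big)dt-\bar\alpha Q_T^2\Big],\qquad \bar\alpha=\alpha-\tfrac12\beta. \tag{2.1}
$$
We fix $\bar\alpha\in(0,\infty]$ and vary only $a$ and $\eta$. The value $\bar\alpha=\infty$ stands for the constraint $Q_T=0$.

In (2.1), $\eta$ affects only what the trader knows. A trader who could identify her own ticks would face (2.1) with $\eta=0$, which is the CJ problem.

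Nothing below uses the formula for $m$. The results therefore also cover a pure-jump price $S_0+b(N^+-N^-)$ when $Y$ is observed as an outside signal, with $m=b(\lambda^+-\lambda^-)$.

## 3. Filtering

Let $\pi_t^j=\mathbb P^\nu(\Theta_t=j\mid\mathcal F_t)$. The standard reference-measure argument (see Theorem 3.1 of CJ, with $\mathcal F$-adapted intensities $\lambda^\pm_j+\eta\nu_\pm$) gives $\pi_t=\Lambda_t/(\mathbf 1\cdot\Lambda_t)$. Here $\Lambda^j_t=\mathbb E^{\mathbb Q}[Z^\nu_t\mathbf 1_{\{\Theta_t=j\}}\mid\mathcal F_t]$ starts from $\pi_0^j$ and solves
$$
d\Lambda^j_t=(\mathbf C^\top\Lambda_t)_j\,dt+\Lambda^j_{t-}\Big(\frac{A_j}{\sigma}dY_t+\sum_\pm\big(\lambda_j^\pm+\eta(\nu_t)_\pm-1\big)(dN_t^\pm-dt)\Big). \tag{3.1}
$$
In particular, all entries of $\pi_t$ stay positive.

Let $\mathcal P$ be the probability simplex and $\mathcal S=[0,T]\times\mathcal P$. For $p\in\mathcal P$, put $\widehat\lambda^\pm(p)=\lambda^\pm\cdot p$ and define the vectors
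$$
\xi^0_j(p)=\sigma^{-1}p_j(A_j-A\cdot p),\qquad \xi^\pm_j(p)=p_j\big(\lambda_j^\pm-\widehat\lambda^\pm(p)\big).
$$
Itô's formula turns (3.1) into
$$
d\pi_t=\mathbf C^\top\pi_t\,dt+\xi^0\,d\widehat W_t+\sum_\pm\frac{\xi^\pm}{\widehat\lambda^\pm+\eta(\nu_t)_\pm}\Big(dN^\pm_t-\big(\widehat\lambda^\pm+\eta(\nu_t)_\pm\big)dt\Big), \tag{3.2}
$$
with coefficients evaluated at $\pi_{t-}$. The process $\widehat W=Y-\sigma^{-1}\int A\cdot\pi\,dt$ is an $(\mathcal F,\mathbb P^\nu)$-Brownian motion, and the compensated tick counts are $(\mathcal F,\mathbb P^\nu)$-martingales. The faster the trader buys, the less an up tick moves her beliefs.

At trading rate $v$, the generator of the filter is
$$
\mathcal L^vf=(\mathbf C^\top p)\cdot\nabla f+\tfrac12(\xi^0)^\top\nabla^2f\,\xi^0+\mathcal B^+_{\eta v_+}f+\mathcal B^-_{\eta v_-}f,
$$
where
$$
\mathcal B^\pm_uf(p)=(\widehat\lambda^\pm+u)\Big[f\Big(p+\frac{\xi^\pm}{\widehat\lambda^\pm+u}\Big)-f(p)\Big]-\xi^\pm\cdot\nabla f(p).
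$$

## 4. The Cost of Masking

A trader with belief $p$ and no frictions would hold $q(p)=m\cdot p/(2\phi)$ shares. This target has diffusion coefficient $\Sigma(p)=m\cdot\xi^0(p)/(2\phi)$. Her value would be
$$
U(t,p)=\mathbb E^0_p\int_0^{T-t}\phi\,q(\pi_s)^2\,ds,
$$
where the subscript gives the prior. We measure a strategy by its loss against this benchmark:
$$
R(\nu)=U(0,\pi_0)-H^\nu,\qquad R^*(a,\eta)=\inf_{\nu\in\mathcal A}R(\nu).
$$

Let $p^\pm=p+\xi^\pm/\widehat\lambda^\pm$ be the posterior after a tick seen while not trading. The value of a piece of news is naturally measured by a Bregman divergence (see Frankel and Kamenica, 2019), here
$$
\mathsf D_t(p',p)=U(t,p')-U(t,p)-\nabla U(t,p)\cdot(p'-p).
$$
Define
$$
k^\pm(t,p,u)=\mathcal B^\pm_0U-\mathcal B^\pm_uU,\qquad K^\pm(t,p)=\widehat\lambda^\pm\,\mathsf D_t(p^\pm,p),\qquad \kappa^\pm(t,p)=\mathsf D_t(p,p^\pm).
$$
None of these functions depends on $a$ or $\eta$.

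**Theorem 4.1.** *We have $U\in C^{1,2}(\mathcal S)$, and $U(t,\cdot)$ is strictly convex for $t<T$. Moreover:*

*(A) The function $u\mapsto k^\pm(t,p,u)$ is concave and non-decreasing on $[0,\infty)$. It starts at $0$ with slope $\kappa^\pm$ and tends to $K^\pm$. Both numbers are positive if $t<T$ and $\xi^\pm(p)\neq0$.*

*(B) For every $\nu\in\mathcal A$, with $x_t=Q_t-q(\pi_t)$,*
$$
R(\nu)=R_1(\nu)+R_2(\nu)+R_3(\nu)+\bar\alpha\,\mathbb E^\nu Q_T^2, \tag{4.1}
$$
*where the tracking, impact and information costs are*
$$
R_1=\mathbb E^\nu\!\int_0^T\!\phi x_t^2\,dt,\qquad R_2=\mathbb E^\nu\!\int_0^T\! a\nu_t^2\,dt,\qquad R_3=\mathbb E^\nu\!\int_0^T\sum_\pm k^\pm\big(t,\pi_t,\eta(\nu_t)_\pm\big)dt .
$$

*Proof.* See Appendix A. ∎

Slow trading incurs an information cost of about $\eta\kappa^\pm$ per share. Fast trading incurs about $K^\pm$ per unit of *time*, because the trader cannot lose more than all the ticks on one side. The proof also shows that
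$$
\mathsf D_t(p',p)=\phi\,\mathbb E^0_{p'}\int_0^{T-t}\big(q(\pi'_s)-q(\pi_s)\big)^2ds, \tag{4.2}
$$
where $\pi'$ and $\pi$ are filters started from $p'$ and $p$ and run on the same data. Thus $K^\pm$ and $\kappa^\pm$ can be computed by simulation, without solving a control problem.

## 5. Solving the Problem for Small Temporary Impact

### 5.1. An Endogenous Spread

The lowest achievable cost per share bought or sold is
$$
s^\pm(t,p)=\min_{v\ge0}\Big\{av+\frac{k^\pm(t,p,\eta v)}{v}\Big\}, \tag{5.1}
$$
where the expression equals $\eta\kappa^\pm$ at $v=0$. Let $v_*^\pm(t,p)$ be the smallest minimizer. It is lower semicontinuous, hence Borel, and it is at most $s^\pm/a$.

The sum $s^++s^-$ plays the role of a bid–ask spread. Set
$$
\Delta(t,p)=\Big(\frac{3\Sigma^2(s^++s^-)}{8\phi}\Big)^{1/3},\qquad L=\phi\,\mathbb E^0\int_0^T\Delta(t,\pi_t)^2\,dt, \tag{5.2}
$$
and write $\delta=\min\{\eta,\sqrt a\}$ and $\gamma=\sqrt{\phi/a}$.

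For $\varepsilon\in(0,1)$ and $x=Q-q(p)$, the candidate trading rule is
$$
\mathfrak v(t,p,Q)=\begin{cases}
v_*^++\gamma|x|, & x<-\Delta-\varepsilon\delta^{1/3},\\
0, & |x|\le\Delta+\varepsilon\delta^{1/3},\\
-v_*^--\gamma|x|, & x>\Delta+\varepsilon\delta^{1/3}.
\end{cases} \tag{5.3}
$$
The rule is discontinuous, so we apply it on a grid. For $\sqrt a<T$, let $t_i=i(T-\sqrt a)/n$. The strategy $\nu^{\varepsilon,n}$ trades at rate $\mathfrak v(t_i,\pi_{t_i},Q_{t_i})$ on $(t_i,t_{i+1}]$ for $0\le i<n$. It then liquidates at a constant rate on $(T-\sqrt a,T]$.

### 5.2. The Optimal Loss

**Theorem 5.1.** *Under Assumption 2.1, there is a constant $C$ with the following property. For each $\varepsilon\in(0,1)$ there are $a_\varepsilon,C_\varepsilon>0$ such that, for all $0<a\le a_\varepsilon$ and all $\eta\ge0$,*
$$
\big|R^*(a,\eta)-L\big|\le C\varepsilon\,\delta^{2/3}+C_\varepsilon\sqrt a .
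$$
*The same bound holds with $R(\nu^{\varepsilon,n})$ in place of $R^*$ once $n$ is large enough, depending on $\varepsilon$, $a$ and $\eta$.*

**Corollary 5.2.** *As $a\to0$, uniformly in $\eta\ge0$,*
$$
R^*(a,\eta)\asymp\max\big\{a^{1/2},\min\{\eta^{2/3},a^{1/3}\}\big\}.
$$
*If $\eta/a^{3/4}\to\infty$, then $R^*\sim L$. In particular:*

*(i) If $\eta/\sqrt a\to\infty$, then $R^*\sim c_1a^{1/3}$, where*
$$
c_1=\Big(\frac{9\phi}{16}\Big)^{1/3}\mathbb E^0\int_0^T|\Sigma|^{4/3}\big(\sqrt{K^+}+\sqrt{K^-}\big)^{2/3}dt>0 .
$$

*(ii) If $\eta/\sqrt a\to0$ and $\eta/a^{3/4}\to\infty$, then $R^*\sim c_2\,\eta^{2/3}$, where*
$$
c_2=\Big(\frac{9\phi}{64}\Big)^{1/3}\mathbb E^0\int_0^T|\Sigma|^{4/3}\big(\kappa^++\kappa^-\big)^{2/3}dt>0 .
$$
*The integrands are evaluated at $(t,\pi_t)$.*

*Proof.* See Appendix C for both results. ∎

Case (i) includes every fixed $\eta>0$, however small. The cost per share is then close to $av+K^\pm/v$, which is smallest at speed $\sqrt{K^\pm/a}$. At that speed the ticks on one side are almost completely masked, whatever the value of $\eta$. This is why $\eta$ disappears from $c_1$.

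The threshold $\eta\asymp a^{3/4}$ corresponds to the balance between linear and quadratic costs found by Liu et al. (2017). Below it, masking does not change the order of the loss.

### 5.3. The Structure of Efficient Strategies

The next result applies to all good strategies, not only to the rule (5.3).

**Theorem 5.3.** *Fix $\eta>0$, and let $\nu^a\in\mathcal A$ satisfy $R(\nu^a)=O(a^{1/3})$ as $a\to0$. Then*
$$
\liminf_{a\to0}\frac{R_1(\nu^a)\,R_2(\nu^a)\,R_3(\nu^a)}{a}\ge\Big(\frac{c_1}{3}\Big)^3. \tag{5.4}
$$
*If in addition $R(\nu^a)\sim R^*(a,\eta)$, then:*

*(A) $R_i(\nu^a)\sim\frac13c_1a^{1/3}$ for $i=1,2,3$.*

*(B) For every $\epsilon>0$, the expected volume traded at times when*
$$
\Big|\sqrt a\,|\nu^a_t|-\sqrt{K^\pm(t,\pi_t)}\Big|\ge\epsilon
$$
*is a vanishing fraction of the total expected volume. Here $\pm$ is the sign of $\nu^a_t$.*

*Proof.* See Appendix D. ∎

Part (A) refines the familiar split of one third to tracking and two thirds to trading under proportional costs (Rogers, 2004). Here half of the trading share is lost information, which never appears in execution prices.

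### 5.4. Ignoring the Cost of Masking

For $\bar\alpha<\infty$, let $\psi(t)=\cosh\gamma(T-t)+\frac{\bar\alpha}{a\gamma}\sinh\gamma(T-t)$. In our notation the CJ strategy is
$$
\nu_t^{\rm CJ}=\frac{\psi'(t)}{\psi(t)}Q_t+\gamma^2\int_t^T\frac{\psi(u)}{\psi(t)}\,q\big(e^{(u-t)\mathbf C^\top}\pi_{t-}\big)\,du . \tag{5.5}
$$
(We read the additive constant in their $h_2$ as $-\beta/2$, as their terminal condition $h_2(T)=-\alpha$ requires.)

We give this strategy the correct filter (3.2), so its only mistake is to ignore the effect of trading on future information. The closed loop can be constructed tick by tick, since $\nu$ enters (3.2) only through the jump sizes.

Let $U_{1/2}$ be defined like $U$, with the same $m$ but with $\lambda^\pm$ replaced by $\lambda^\pm/2$. It is the frictionless value of a trader who misses each tick independently with probability one half.

**Theorem 5.4.** *Fix $\eta>0$ and $\bar\alpha\in(0,\infty)$. Then*
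$$
\lim_{a\to0}R_3(\nu^{\rm CJ})=U(0,\pi_0)-U_{1/2}(0,\pi_0)>0 .
$$
*Hence $R(\nu^{\rm CJ})$ stays bounded away from zero as $a\to0$, while $R^*(a,\eta)\to0$.*

*Proof.* See Appendix E. ∎

As trading becomes cheap, the CJ trader is almost always buying or selling very quickly. At almost every moment she is blind to one side of the order flow.

## 6. Conclusion

Under Assumption 2.1, removing the labels from the trader's own ticks changes both the form of a good strategy and the order of its loss. For fixed positive permanent impact and small temporary impact, she does best by waiting inside a band and trading in short bursts, so as to leave time to observe the market.

Several questions remain. We have not shown that an exact optimizer exists for fixed $a$, and the non-convex running cost in (4.1) suggests that it may not. We obtain only the order of the loss when $\eta=O(a^{3/4})$. Our results also exclude models with no diffusive signal, and models whose coefficients depend on the unaffected price, which would itself have to be filtered.

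## Appendix A. Proof of Theorem 4.1

Throughout the appendices, constants $c,C>0$ and $O(\cdot)$ bounds may depend on the fixed model data and on fixed test functions. They do not depend on $a$, $\eta$ or the strategy. Dependence on $\varepsilon$ is shown by a subscript. We drop $\pm$ when an argument applies to both signs.

Let $f\in C^2(\mathcal P)$ and $r=\widehat\lambda+u\ge\min_j\lambda_j>0$. Taylor's formula gives
$$
|\mathcal B_uf|\le C\sup|\nabla f|,\qquad |\mathcal B_uf|\le\frac{C|\xi|^2}{1+u}\sup|\nabla^2f|, \tag{A.1}
$$
and
$$
-\partial_u\mathcal B_uf(p)=f(p)-f\big(p+\tfrac{\xi}{r}\big)+\tfrac{\xi}{r}\cdot\nabla f\big(p+\tfrac\xi r\big)=\int_0^{1/r}\tau\,\xi^\top\nabla^2f(p+\tau\xi)\,\xi\,d\tau . \tag{A.2}
$$

**Lemma A.1.** *Let $f$ be a polynomial on $\mathcal S$ and $\Psi(t,p)=\mathbb E^0_p\int_0^{T-t}f(t+s,\pi_s)\,ds$. Then $\Psi\in C^{1,2}(\mathcal S)$ and $(\partial_t+\mathcal L^0)\Psi=-f$. For every $\nu\in\mathcal A$,*
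$$
\mathbb E^\nu\int_0^Tf(t,\pi_t)\,dt-\Psi(0,\pi_0)=\mathbb E^\nu\int_0^T(\mathcal L^{\nu_t}-\mathcal L^0)\Psi(t,\pi_t)\,dt. \tag{A.3}
$$

*Proof.* For $\nu=0$, the solution of (3.1) started from $p$ is $M_sp$, where $M_s$ is a random matrix with non-negative entries. Its $j$th column sum is $\mathbb E^{\mathbb Q}[Z_s^0\mid\mathcal F_s,\Theta_0=j]$. By Jensen's inequality, the column sums have moments of every positive and negative order, bounded uniformly in $s\le T$. We have
$$
\Psi(t,p)=\int_0^{T-t}\mathbb E^{\mathbb Q}\Big[(\mathbf 1\cdot M_sp)\,f\Big(t+s,\frac{M_sp}{\mathbf 1\cdot M_sp}\Big)\Big]ds .
$$
Each derivative of the bracket in $(t,p)$ is bounded by a polynomial in the column sums and their reciprocals. Also, $M_s$ is continuous in probability. We may therefore differentiate under the integrals, and $\Psi\in C^{1,2}(\mathcal S)$.

By the Markov property, $\Psi(t+s,\pi_s)+\int_0^sf(t+u,\pi_u)\,du$ is a $\mathbb P^0_p$-martingale. Applying Itô's formula and letting $s\downarrow0$ gives the equation. Itô's formula under $\mathbb P^\nu$, with $\Psi(T,\cdot)=0$, gives (A.3). ∎

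**The decomposition.** Take $f=\phi q^2$. Then $U\in C^{1,2}(\mathcal S)$ and
$$
\mathbb E^\nu\int_0^T\phi\,q(\pi_t)^2dt=U(0,\pi_0)-R_3(\nu). \tag{A.4}
$$
Condition the integrand of (2.1) on $\mathcal F_t$ and use $Q\,m\cdot p-\phi Q^2=\phi q^2-\phi(Q-q)^2$. This proves (B).

**Strict convexity.** Let $\Lambda=Mp$ and $\Lambda'=Mp'$. We have
$$
U(t,p)=\frac1{4\phi}\int_0^{T-t}\mathbb E^{\mathbb Q}\frac{(m\cdot\Lambda_s)^2}{\mathbf 1\cdot\Lambda_s}\,ds .
$$
The Bregman divergence of $(y,z)\mapsto y^2/z$ is $z'(y'/z'-y/z)^2$, which gives (4.2). It remains to show that $\mathsf D_t(p',p)>0$ when $t<T$ and $p'\ne p$.

Suppose instead that it vanishes, and put
$$
\Gamma^n_s=\sum_{i,j}(m_i-m_j)(A_i+A_j)^n\Lambda^i_s\Lambda'^j_s .
$$
By (4.2) and right-continuity, $\Gamma^0=0$ on $[0,T-t)$ almost surely. Since $d[\Gamma^n,Y]_s=\sigma^{-1}\Gamma^{n+1}_sds$, every $\Gamma^n$ vanishes there. Evaluating at $s=0$ and summing the exponential series gives
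$$
\sum_{i,j}(m_i-m_j)\,p_i\,p'_j\,e^{(A_i+A_j)y}=0\qquad\text{for all }y\in\mathbb R.
$$

Let $i_*$ maximize $A_i$ over the support of $p$, and set $d=p'-(p'_{i_*}/p_{i_*})p$. Then $d\ne0$ and $d_{i_*}=0$. By antisymmetry, the identity still holds with $d$ in place of $p'$.

Let $j_*$ maximize $A_j$ over the support of $d$. Among pairs with $p_id_j\neq0$, only $(i_*,j_*)$ attains the largest exponent. Its coefficient is non-zero because $j_*\ne i_*$. Letting $y\to\infty$ gives a contradiction.

**Part (A).** By (A.2) and convexity, $\partial_uk$ is non-negative and non-increasing in $u$, and equals $\kappa$ at $u=0$. By (A.1), $k\to\mathcal B_0U=K$. Positivity follows from strict convexity. ∎

We record four consequences:
$$
k(u)\ge k(1)\min\{u,1\},\qquad 0\le K-k(u)\le\frac C{1+u},\qquad k(u)\ge\kappa u-Cu^2, \tag{A.5}
$$
and, for some modulus of continuity $\varpi$ and all $\zeta,\zeta'\in\mathcal S$,
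$$
|k(\zeta,u)-k(\zeta',u)|\le\varpi(|\zeta-\zeta'|)\min\{u,1\}. \tag{A.6}
$$
The bounds in (A.5) follow from concavity, (A.1), and the boundedness of $\partial_u^2k$, respectively. For (A.6), formula (A.2) shows that $(1+u)^2\partial_uk$ extends continuously to the compact set $\mathcal S\times[0,\infty]$. Use its uniform continuity and integrate in $u$.

## Appendix B. Two Lemmas on the Law of the Filter

The first lemma shows that a strategy with a small information cost barely changes the time averages of the filter.

**Lemma B.1.** *Let $\mathcal K\subset C(\mathcal S)$ be compact and $\varepsilon>0$. There is $r>0$, independent of $a$ and $\eta$, such that $R_3(\nu)\le r$ implies*
$$
\Big|\mathbb E^\nu\int_0^Tf(t,\pi_t)\,dt-\mathbb E^0\int_0^Tf(t,\pi_t)\,dt\Big|\le\varepsilon\qquad\text{for all }f\in\mathcal K.
$$

*Proof.* By passing to a finite net, it suffices to treat one polynomial $f$. By (A.2), the integrand on the right of (A.3) is bounded in absolute value by $C\sum_\pm|\xi^\pm|^2\min\{\eta(\nu_t)_\pm,1\}$.

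Fix $\epsilon\in(0,1)$. On the compact set $\{t\le T-\epsilon,\ |\xi^\pm|\ge\epsilon\}$, the function $k^\pm(t,p,1)$ is bounded away from zero by Theorem 4.1(A). By (A.5), the corresponding term is at most $C_\epsilon k^\pm(t,p,\eta(\nu_t)_\pm)$ on that set. The complement contributes at most $C\epsilon$ to the integral.

The difference is therefore at most $C\epsilon+C_\epsilon R_3(\nu)$. Choose $\epsilon$ and then $r$. ∎

The second lemma shows that the target cannot stop diffusing unless the trader is certain of the state.

**Lemma B.2.** *Let $T'\le T$, and let $\mu$ be a weak limit of the measures $\mathbb E^{\nu_n}\int_0^{T'}\mathbf 1_{\{\pi_t\in\,\cdot\,\}}dt$ for some $\nu_n\in\mathcal A$. Then $\mu$-almost every zero of $\Sigma$ is a vertex of $\mathcal P$.*

*Proof.* Write $\mathcal D=\xi^0\cdot\nabla$, so that $\Sigma=\mathcal Dq$, and let $g$ be a polynomial. Choose $F\in C^2(\mathbb R)$ with $F(0)=F'(0)=0$, with $0\le F''\le F''(0)=1$, and with $F''$ supported in $[-\epsilon,\epsilon]$. Then $|F'|\le\epsilon$. By (A.1),
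$$
\mathcal L^v(F\circ g)=\tfrac12F''(g)(\mathcal Dg)^2+O(\epsilon)
$$
uniformly in $v$. Itô's formula and weak convergence give $\int F''(g)(\mathcal Dg)^2d\mu\le C\epsilon$. Letting $\epsilon\to0$ shows that $\mathcal Dg=0$ almost everywhere on $\{g=0\}$.

By induction, at almost every zero $p$ of $\Sigma$ we have $\mathcal D^nq(p)=0$ for all $n\ge1$. The flow of $\xi^0$ through $p$ is $p_j(y)=p_je^{A_jy/\sigma}/\sum_ip_ie^{A_iy/\sigma}$. The analytic function $y\mapsto q(p(y))$ is therefore constant, that is,
$$
\sum_jp_j(m_j-m\cdot p)e^{A_jy/\sigma}=0\qquad\text{for all }y.
$$
Since the $A_j$ are distinct, every coefficient vanishes. Since the $m_j$ are distinct, $p$ is a vertex. ∎

Take $\nu_n=0$ and recall that $\pi_t$ has positive entries. With Assumption 2.1, this gives
$$
\Sigma(\pi_t)\ne0\quad\text{and}\quad|\xi^+(\pi_t)|+|\xi^-(\pi_t)|>0,\qquad dt\otimes\mathbb P^0\text{-a.e.} \tag{B.1}
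$$

## Appendix C. Proof of Theorem 5.1 and Corollary 5.2

### C.1. Properties of the spread

Let $\eta>0$. We claim that
$$
\delta\min\{k(1),2\sqrt{k(1)}\}\le s\le\min\{\eta\kappa,2\sqrt{aK}\}, \tag{C.1}
$$
$$
|s(\zeta)-s(\zeta')|\le\min\{\eta\varpi,2\sqrt{a\varpi}\},\qquad\varpi=\varpi(|\zeta-\zeta'|). \tag{C.2}
$$
The lower bound in (C.1) follows from $k(\eta v)/v\ge k(1)\min\{\eta,1/v\}$. The upper bound follows by taking $v=0$, or by using $k\le K$.

The first bound in (C.2) is immediate from (A.6). For the second, use the speed $v_*(\zeta)+\sqrt{\varpi/a}$ at $\zeta'$, apply (A.6), and recall that $k(u)/u$ is non-increasing.

By the Arzelà–Ascoli theorem, all the functions $s^\pm/\delta$ therefore lie in one compact subset of $C(\mathcal S)$.

Now put $\rho=\eta/\sqrt a$. By (A.5), the expression in (5.1) is at least $\eta\kappa+(a-C\eta^2)v$. Hence
$$
s=\eta\kappa\qquad\text{for all sufficiently small }\rho. \tag{C.3}
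$$

For large $\rho$, substitute $y=\sqrt a\,v$ and define $\Phi_\rho(y)=y+k(\rho y)/y-2\sqrt K$. Then $s/\sqrt a=2\sqrt K+\inf_{y>0}\Phi_\rho$. For any $\epsilon>0$, (A.5) and the monotonicity of $k(u)/u$ give
$$
\Phi_\rho(y)+\frac{C}{\rho\epsilon^2}\ge\begin{cases}(y-\sqrt K)^2/y,&y\ge\epsilon/4,\\ 4K/\epsilon-2\sqrt K,&y\le\epsilon/4.\end{cases} \tag{C.4}
$$
The right side is always at least $-\epsilon/4$. Together with (C.1), this shows that
$$
s/\sqrt a\to2\sqrt K\quad\text{uniformly on }\mathcal S\text{ as }\rho\to\infty. \tag{C.5}
$$

### C.2. The corrector

In this subsection and in Lemma C.1, $\delta\in(0,1]$ is arbitrary. The functions $s^\pm\ge0$ are also arbitrary, except that $s^\pm/\delta$ must lie in a fixed compact set $\mathcal K\subset C(\mathcal S)$. Constants may depend on $\mathcal K$. Define $\Delta$ and $L$ by (5.2), and put $h=\delta^{1/3}$.

Given $\varepsilon\in(0,1)$, choose smooth functions $g^\pm\ge0$ and $\ell$ on $\mathcal S$ with
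$$
|g^\pm-s^\pm/\delta|\le\varepsilon^2,\qquad \Delta/h+\varepsilon/2\le\ell\le\Delta/h+\varepsilon .
$$
We may require either $\delta g^\pm\ge s^\pm$ or $\delta g^\pm\le s^\pm$. Indeed, let $P$ be a polynomial within $\varepsilon^2/4$ of $s^\pm/\delta$. In the first case take $P+\varepsilon^2/2$. In the second, take a smooth function of $P$ lying between $(P-3\varepsilon^2/4)_+$ and $(P-\varepsilon^2/4)_+$.

By compactness, $g^\pm$ and $\ell$ can be drawn from a finite list that depends only on $\varepsilon$ and $\mathcal K$. Their derivatives up to order two are then $O_\varepsilon(1)$.

Let $\omega\in C^2(\mathbb R)$ vanish on $(-\infty,-1]$ and satisfy $\omega''(z)=\frac34(1-z^2)_+$. Then $\omega(z)=z$ for $z\ge1$. This is the classical quartic profile for proportional costs. Define
$$
G(t,p,x)=\delta h\ell\,\big[g^-\omega(z)+g^+\omega(-z)\big],\qquad z=\frac{x}{h\ell},
$$
and $w(t,p,Q)=G(t,p,Q-q(p))$.

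The derivative $G_x$ lies in $[-\delta g^+,\delta g^-]$. It equals the left endpoint for $z\le-1$ and the right endpoint for $z\ge1$. Also,
$$
G_{xx}=h^2\,\frac{3(g^++g^-)}{4\ell}\,(1-z^2)_+ .
$$

The functions $\omega'$, $\omega-z\omega'$, $z\omega''$ and $z^2\omega''$ are bounded. Direct differentiation therefore shows that $G_x$ and $\nabla_pG_x$ are $O_\varepsilon(\delta)$, and that $G$, $G_t$, $\nabla_pG$ and $\nabla^2_pG$ are $O_\varepsilon(\delta(1+|x|))$. By the first bound in (A.1), the jump terms in $\mathcal L^vw$ are also $O_\varepsilon(\delta(1+|x|))$, uniformly in $v$ and $\eta$.

By (5.2), and because $\ell\ge\varepsilon/2$,
$$
\frac{3\Sigma^2(g^++g^-)}{8\ell}=\frac{\phi(\Delta/h)^3+O(\varepsilon^2)}{\ell}=\phi\ell^2+O(\varepsilon).
$$
Hence $\frac12\Sigma^2G_{xx}+\phi x^2=\phi\max\{h^2\ell^2,x^2\}+O(\varepsilon h^2)$. Write $\mathcal G^v=\partial_t+v\partial_Q+\mathcal L^v$. Since $h^2\ell^2=\Delta^2+O(\varepsilon h^2)$, we obtain, for all $v$,
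$$
\mathcal G^vw+\phi x^2=vG_x+\phi\max\{\Delta^2,x^2\}+O(\varepsilon h^2)+O_\varepsilon\big(\delta(1+|x|)\big). \tag{C.6}
$$

### C.3. The lower bound

**Lemma C.1.** *In the setting of Section C.2, there is $r_\varepsilon\in(0,1]$ such that $R(\nu)\le r_\varepsilon$ implies*
$$
R_1(\nu)+\mathbb E^\nu\int_0^T\sum_\pm s^\pm(t,\pi_t)(\nu_t)_\pm\,dt\ge L-C\varepsilon h^2-C_\varepsilon\delta .
$$

*Proof.* Choose $\delta g^\pm\le s^\pm$, so that $vG_x\ge-s^+v_+-s^-v_-$. Apply Itô's formula to $w$ and use (C.6). The left side of the claimed inequality is then at least
$$
\mathbb E^\nu\int_0^T\phi\Delta^2dt-C\varepsilon h^2-C_\varepsilon\delta\Big(1+\mathbb E^\nu|x_T|+\mathbb E^\nu\int_0^T|x_t|\,dt\Big).
$$
The last bracket is bounded by (4.1), because $R(\nu)\le1$ and $\bar\alpha>0$. The functions $\Delta^2/h^2$ range over a compact set. For small $r_\varepsilon$, Lemma B.1 therefore lets us replace $\mathbb E^\nu$ by $\mathbb E^0$ in the first term, at a cost of $C\varepsilon h^2$. ∎

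Return to the spreads (5.1), with $\delta=\min\{\eta,\sqrt a\}>0$. By definition, $av^2+k^\pm(\eta v)\ge s^\pm v$ for $v\ge0$. If $R(\nu)\le r_\varepsilon$, Lemma C.1 and (4.1) give
$$
R(\nu)\ge L-C\varepsilon\delta^{2/3}-C_\varepsilon\sqrt a .
$$
If $R(\nu)>r_\varepsilon$, then $R(\nu)\ge L$ for small $a$, because $L\le Ca^{1/3}$. If $\eta=0$, then $L=0$ and the lower bound is trivial.

### C.4. The upper bound

**The strategy is admissible.** Let $\bar q=\max|q|$ and $\bar Q=|Q_0|+\bar q+1$. For fixed $a$ and $\eta$, the rule $\mathfrak v$ is bounded on $\{|Q|\le\bar Q\}$. For large $n$, each grid step from this set changes $Q$ by at most one. The rule buys only when $Q<\bar q$ and sells only when $Q>-\bar q$. By induction $|Q_t|\le\bar Q$, so $\nu^{\varepsilon,n}\in\mathcal A$.

**A pointwise inequality.** Choose $\delta g^\pm\ge s^\pm$. If $\eta=0$, take $G=w=0$ and $h=0$, in which case (C.6) is trivial. Put $\widetilde w=w+\sqrt{a\phi}\,x^2$ and
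$$
\mathcal H(t,p,Q,v)=\mathcal G^v\widetilde w+\phi x^2+av^2+\sum_\pm k^\pm(t,p,\eta v_\pm).
$$
For $|Q|\le\bar Q$ we have $\mathcal G^v(x^2)=2xv+O(1)$. So (C.6) gives
$$
\mathcal H=v\big(G_x+2\sqrt{a\phi}\,x\big)+av^2+\sum_\pm k^\pm(\eta v_\pm)+\phi\max\{\Delta^2,x^2\}+O(\varepsilon h^2)+O_\varepsilon(\sqrt a).
$$
We claim that, at $v=\mathfrak v(t,p,Q)$,
$$
\mathcal H\le\phi\Delta^2+C\varepsilon h^2+C_\varepsilon\sqrt a. \tag{C.7}
$$

Inside the band, $v=0$ and $x^2\le\Delta^2+C\varepsilon h^2$, so (C.7) holds.

Outside the band, let $\pm$ be the sign of $v$. The choice of $\ell$ and $g^\pm$ gives $vG_x\le-s^\pm|v|$. Since $|v|=v_*^\pm+\gamma|x|$ and $k(u)/u$ is non-increasing,
$$
av^2+k^\pm(\eta|v|)\le|v|\big(s^\pm+\sqrt{a\phi}\,|x|\big).
$$
Also $xv=-|x||v|$. The first three terms of the expansion of $\mathcal H$ thus sum to at most $-\sqrt{a\phi}\,|x||v|\le-\phi x^2$. This cancels the fourth term and proves (C.7).

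**Integration.** Keep $a$, $\eta$ and $\varepsilon$ fixed, and write $\nu=\nu^{\varepsilon,n}$. The function $\mathcal H$ is uniformly continuous on a compact set containing all the states and rates that occur. For $t\in(t_i,t_{i+1}]$, (3.2) gives $\mathbb E^\nu|\pi_t-\pi_{t_i}|^2\le C/n$, and $|Q_t-Q_{t_i}|\to0$ uniformly as $n\to\infty$.

Inequality (C.7) holds at the grid points. It therefore holds after integrating over $[0,T-\sqrt a]$ and taking expectations, up to an error that vanishes as $n\to\infty$.

Now apply Itô's formula to $\widetilde w$, noting that $|\widetilde w|\le C_\varepsilon\sqrt a$. On the final interval the running cost in (4.1) is bounded, so that interval contributes $O(\sqrt a)$. Moreover $Q_T=0$. For large $n$ we obtain
$$
R(\nu)\le\mathbb E^\nu\int_0^T\phi\Delta^2dt+C\varepsilon h^2+C_\varepsilon\sqrt a .
$$
In particular $R(\nu)\le C_\varepsilon a^{1/3}$. For small $a$, Lemma B.1 lets us replace the first term by $L+C\varepsilon h^2$. This proves Theorem 5.1. ∎

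### C.5. Proof of Corollary 5.2

By (B.1), (C.1) and Theorem 4.1(A), we have $c\delta^{2/3}\le L\le C\delta^{2/3}$ and $c_1,c_2>0$.

If $\eta/a^{3/4}\to\infty$, then $\sqrt a=o(\delta^{2/3})$. Letting $a\to0$ and then $\varepsilon\to0$ in Theorem 5.1 gives $R^*\sim L$. Parts (i) and (ii) now follow from (C.5) and (C.3).

For the uniform order, one sufficiently small $\varepsilon$ gives
$$
c\delta^{2/3}-C\sqrt a\le R^*\le C(\delta^{2/3}+\sqrt a).
$$
It remains to show that $R^*\ge c\sqrt a$.

Let $\chi(t)=t(T-t)/T^2$ and $w_0=\sqrt{a\phi}\,\chi x^2$. This function is convex in $p$, so its jump terms are non-negative. Hence
$$
\mathcal G^vw_0\ge\sqrt{a\phi}\,\chi\Sigma^2-(av^2+\phi x^2)-C\sqrt a\,(|x|+x^2).
$$
Since $w_0$ vanishes at $t=0$ and $t=T$, Itô's formula gives
$$
R(\nu)\ge\sqrt a\,\Big(\sqrt\phi\;\mathbb E^\nu\!\int_0^T\chi\Sigma^2dt-C\sqrt{R(\nu)}-CR(\nu)\Big).
$$
By Lemma B.1 and (B.1), there is $r_0>0$ such that the bracket exceeds a positive constant whenever $R(\nu)\le r_0$. Otherwise $R(\nu)>r_0\ge r_0\sqrt a$ for $a\le1$. ∎

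## Appendix D. Proof of Theorem 5.3

**The product bound.** Fix $\theta_2,\theta_3>0$, and let $\widetilde s^\pm$ be the spread (5.1) with $a$ replaced by $\theta_2a/\theta_3$. For $v\ge0$,
$$
\theta_2av^2+\theta_3k^\pm(\eta v)\ge\theta_3\widetilde s^\pm v .
$$
By Section C.1, the functions $\theta_3\widetilde s^\pm/\sqrt a$ lie in a compact set and converge uniformly to $2\sqrt{\theta_2\theta_3K^\pm}$. Lemma C.1, with $\delta=\sqrt a$ and spreads $\theta_3\widetilde s^\pm$, gives
$$
\liminf_{a\to0}a^{-1/3}\big(R_1+\theta_2R_2+\theta_3R_3\big)\ge c_1(\theta_2\theta_3)^{1/3}.
$$

Let $(r_1,r_2,r_3)$ be any limit point of the bounded family $a^{-1/3}(R_1,R_2,R_3)$. Then
$$
r_1+\theta_2r_2+\theta_3r_3\ge c_1(\theta_2\theta_3)^{1/3}\qquad\text{for all }\theta_2,\theta_3>0.
$$
Sending $\theta_2$ or $\theta_3$ to infinity shows that $r_2,r_3>0$. Sending $\theta_2=\theta_3$ to zero shows that $r_1>0$. The choice $\theta_i=r_1/r_i$ now gives $r_1r_2r_3\ge(c_1/3)^3$, which is (5.4).

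**Part (A).** If $R(\nu^a)\sim R^*$, then $r_1+r_2+r_3\le c_1$. The equality case of the arithmetic–geometric mean inequality forces $r_1=r_2=r_3=c_1/3$.

**Part (B).** Write $\nu=\nu^a$, and let $\pm$ be the sign of $\nu_t$. Lemma C.1 with the spreads (5.1), together with $R(\nu)\sim L$, gives
$$
\mathbb E^\nu\int_0^T\Big(a\nu_t^2+k^\pm(\eta|\nu_t|)-s^\pm|\nu_t|\Big)dt=o(a^{1/3}). \tag{D.1}
$$
By (A), it follows that $\mathbb E^\nu\int s^\pm|\nu_t|\,dt\sim\frac23c_1a^{1/3}$. Since $s^\pm\le C\sqrt a$, the total expected volume is at least $ca^{-1/6}$.

The integrand in (D.1) is non-negative. By (C.1), it is also at least $\sqrt a\,|\nu_t|\,\Phi_\rho(y)$, where $y=\sqrt a|\nu_t|$.

Suppose that $|y-\sqrt K|\ge\epsilon$. In the first case of (C.4), the right side is at least $\epsilon^2/(\epsilon+\max\sqrt K)$. In the second case we must have $\sqrt K\ge\epsilon$, so the right side is at least $2\epsilon$. Thus $\Phi_\rho(y)\ge c_\epsilon>0$ for small $a$. By (D.1), the expected volume traded at such times is $o(a^{-1/6})$. ∎

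## Appendix E. Proof of Theorem 5.4

Write $\nu=\nu^{\rm CJ}$, and note that $\gamma\to\infty$ as $a\to0$.

**The trading rate.** We have $\psi>0$, $\psi'<0$ and $\psi''=\gamma^2\psi$. The second term in (5.5) is therefore at most $\bar q\,|\psi'(t)|/\psi(t)$ in absolute value. Hence $|Q_t|\le\max\{|Q_0|,\bar q\}$, and $\nu\in\mathcal A$.

Fix $T'<T$, on which constants may now depend. We can write $\psi(t)=c_+e^{\gamma(T-t)}+c_-e^{-\gamma(T-t)}$ with $|c_-|\le c_+$. Thus, for $t\le T'$ and $t\le u\le T$,
$$
\frac{\psi(u)}{\psi(t)}=e^{-\gamma(u-t)}+O\big(e^{-\gamma(T-T')}\big),\qquad\frac{\psi'(t)}{\psi(t)}=-\gamma+o(1).
$$
Also $q(e^{s\mathbf C^\top}p)=q(p)+O(s)$. With $y_t=\sqrt\gamma\,x_t$, it follows that
$$
\nu_t=-\gamma x_{t-}+O(1)=-\sqrt\gamma\,y_{t-}+O(1),\qquad t\le T'. \tag{E.1}
$$

**Buying and selling are equally frequent.** Itô's formula for $x^2$, with (E.1), gives $\mathbb E^\nu\int_0^{T'}y_t^2\,dt\le C$. The expected occupation measures of $(t,\pi_t,y_t)$ on $[0,T']$ are therefore tight, and $|y|$ is uniformly integrable under them. Let $\mu$ be a subsequential limit.

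Take $f$ smooth and $\theta\in\mathbb R$, and apply Itô's formula to $\gamma^{-1}f(t,p)e^{i\theta y}$, where $y=\sqrt\gamma(Q-q(p))$. The $p$-gradient of this function is $O(\gamma^{-1/2})$, and by (A.1) so are its jump terms. Using (E.1) and passing to the limit gives
$$
\int f(t,p)\Big(i\theta y+\tfrac12\theta^2\Sigma(p)^2\Big)e^{i\theta y}\,d\mu=0 .
$$
Let $\varphi$ be the conditional characteristic function of $y$ given $(t,p)$. For almost every $(t,p)$, it satisfies $\theta\varphi'=-\frac12\theta^2\Sigma^2\varphi$ for rational $\theta$, and hence for all $\theta$. So the conditional law of $y$ is centered Gaussian with variance $\Sigma^2/2$. By Lemma B.2, it has no atom at zero for almost every $(t,p)$ such that $p$ is not a vertex.

**The limit.** Halving the intensities halves $\mathcal B^\pm_0$. Let $\mathcal L_{1/2}$ be the resulting generator. Lemma A.1 gives $U_{1/2}\in C^{1,2}(\mathcal S)$ and $(\partial_t+\mathcal L_{1/2})U_{1/2}=-\phi q^2$. By Itô's formula,
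$$
\mathbb E^\nu\int_0^T\phi\,q(\pi_t)^2dt-U_{1/2}(0,\pi_0)=\mathbb E^\nu\int_0^TI_t\,dt, \tag{E.2}
$$
where
$$
I_t=\sum_\pm\Big(\mathcal B^\pm_{\eta(\nu_t)_\pm}-\tfrac12\mathcal B^\pm_0\Big)U_{1/2}(t,\pi_t).
$$

Let $\Xi=\frac12(\mathcal B_0^+-\mathcal B_0^-)U_{1/2}$, and let $\varsigma_\epsilon(y)$ be $y/\epsilon$ truncated to $[-1,1]$. If $t\le T'$ and $y_{t-}>\epsilon$, then (E.1) gives $\eta(\nu_t)_-\to\infty$ uniformly, and $(\nu_t)_+=0$ for small $a$. The case $y_{t-}<-\epsilon$ is symmetric. By (A.1), for almost every $t\le T'$,
$$
\big|I_t-\Xi\,\varsigma_\epsilon(y_t)\big|\le o(1)+C\big(|\xi^+|^2+|\xi^-|^2\big)\mathbf 1_{\{|y_t|\le\epsilon\}},
$$
where $o(1)$ is deterministic for fixed $\epsilon$ and $\eta$.

By symmetry of the Gaussian law, $\int\Xi\,\varsigma_\epsilon\,d\mu=0$. The last term above is upper semicontinuous in $(p,y)$. Along the subsequence we therefore have
$$
\limsup\Big|\mathbb E^\nu\int_0^{T'}I_t\,dt\Big|\le C\int\big(|\xi^+|^2+|\xi^-|^2\big)\mathbf 1_{\{|y|\le\epsilon\}}\,d\mu .
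$$
The right side tends to zero with $\epsilon$, because $\xi^\pm$ vanish at the vertices and $y$ has no atom elsewhere.

The subsequence was arbitrary, and $I$ is bounded on $[0,T]$ independently of $T'$. Letting $T'\to T$ shows that (E.2) tends to zero. By (A.4), $R_3(\nu)\to U(0,\pi_0)-U_{1/2}(0,\pi_0)$.

**Positivity.** Apply Itô's formula to $U$ in the model with halved intensities, whose expectation we denote by $\mathbb E_{1/2}$. This gives
$$
U(0,\pi_0)-U_{1/2}(0,\pi_0)=\tfrac12\,\mathbb E_{1/2}\int_0^T(K^++K^-)(t,\pi_t)\,dt .
$$
The filter has positive entries, so the integrand is positive for $t<T$ by Assumption 2.1 and Theorem 4.1(A). ∎
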